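# LIFTCG: An Optimal Multi-Shift Krylov Method for the Row-Space Hessian Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton–Krylov method LSEMINK shifts the Hessian of a log-sum-exp objective by $\beta J^\top J$, where $J$ is the linear model, and selects $\beta$ by a line search. Krylov subspaces are not invariant under this shift, so every trial value of $\beta$ triggers a new solve. We show that the work can nevertheless be shared. For any finite set of shifts, we embed the Newton equations exactly into one larger symmetric system that is shifted by multiples of the identity. A Lanczos step on this system takes one product with $J$ and one with $J^\top$, and no inner solves are needed. We then determine, up to absolute constants, the number of products needed for an arbitrary set of shifts, with a lower bound that covers all randomized algorithms. Each additional independent shift costs one least-squares solve with $J$, rather than one Newton solve. When the smallest shift is small enough, the entire line search arc costs asymptotically as much as a single Newton direction, including the leading constant.

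## 1. Introduction

Kan, Nagy, and Ruthotto [1] designed LSEMINK to minimize

$$
f(x)=\sum_{k=1}^N w^{(k)}\Big[\log\big(\mathbf 1^\top\exp(J^{(k)}x+b^{(k)})\big)-{c^{(k)}}^\top J^{(k)}x\Big],\qquad w^{(k)}>0. \tag{1.1}
$$

Fix an iterate $x$, and let $p^{(k)}$ be the softmax of $J^{(k)}x+b^{(k)}$. Stack the matrices $\sqrt{w^{(k)}}J^{(k)}$ into $J$ and the vectors $\sqrt{w^{(k)}}(c^{(k)}-p^{(k)})$ into $r$. Let $H$ be block diagonal with blocks $\operatorname{diag}(p^{(k)})-p^{(k)}{p^{(k)}}^\top$, so that $0\preceq H\preceq \frac12I$ [2]. Put

$$
g=J^\top r=-\nabla f(x),\qquad A=J^\top HJ=\nabla^2f(x),\qquad M=J^\top J .
$$

We regard $A$ and $M$ as operators on $\operatorname{row}(J)$, where $M$ is invertible. LSEMINK searches along the arc

$$
d(\beta)=(A+\beta M)^{-1}g,\qquad \beta\ge\beta_0>0. \tag{1.2}
$$

Its cost is counted in *work units*, each of which is one product with $J$ or $J^\top$.

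If $M$ were the identity, one Krylov subspace would serve every $\beta$. This fact underlies the multi-shift conjugate gradient (CG) method and its extensions [3, 4, 5]. It fails for (1.2), and [1, Section 4.1] notes that LSEMINK therefore has to start again at each trial shift. We ask whether this is inherent in the row-space shift: *how many work units does the line search arc require?*

Suppose that the nonzero singular values of $J$ lie in a known interval, scaled to be $[1,\kappa]$. For a relative accuracy $\varepsilon$, write

$$
\chi=\sqrt{1+1/(2\beta_0)},\qquad L=\log(1/\varepsilon).
$$

The standard CG bound is about $\kappa\chi L$ work units for the Newton direction $d(\beta_0)$. It is about $\kappa L$ for the least-squares solution $M^{-1}g$, which is the natural gradient direction of [1].

One established approach to (1.2) restores shift invariance through inner solves with $M$ or with $A+\beta M$ [6, 7]. With iterative solves for $M$, the outer and inner costs multiply, and the usual estimates give order $\kappa\chi L^2$.

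Another approach exploits the smoothness of the arc. Reduced basis methods solve at a few shifts and interpolate [8]. Combined with CG, this again gives order $\kappa\chi L^2$. Low-rank and generalized Krylov methods [9, 10] also build a subspace common to all shifts, but we know of no better worst-case bound for them.

For a single linear system, CG is optimal up to constants among deterministic algorithms [11] and among randomized ones [12, 13, 14]. These results do not decide how the cost grows with the number of shifts.

In this paper we introduce LIFTCG, which solves $K$ systems of the form (1.2) in one Lanczos run without inner solves. We use it to show that the optimal cost for any set of shifts is

$$
\Theta\big(\kappa(\chi+K_\varepsilon)L\big),
$$

where $K_\varepsilon$ counts the shifts that are independent at accuracy $\varepsilon$. Thus $\chi$ and the number of shifts add instead of multiplying. For the whole arc with $\chi\ge2$, the optimal cost is $\Theta(\kappa\chi L+\kappa L^2\log\chi)$. It is $(1+o(1))\kappa\chi L$ when $\kappa,\chi,L\to\infty$ and $L\log\chi=o(\chi)$.

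Section 2 describes the method, and Section 3 proves the upper and lower bounds. Section 4 compares costs for two kinds of line search, and Section 5 concludes.

## 2. LIFTCG

The construction uses only that $A\succeq0$, $I\preceq M\preceq\kappa^2I$, and $\|A\|\le h\kappa^2$ for some $h>0$. For (1.1) we take $h=1/2$.

Given shifts $\beta_1,\dots,\beta_K$, we replace the line $\beta\mapsto A+\beta M$ by a curve

$$
z\mapsto A+u(z)I+v(z)(M-I)
$$

that meets the line at the $K$ prescribed points. The two scalar functions have the form

$$
u(z)=z+\sum_{k\text{ odd}}\frac{\gamma_kz}{z+\nu_k},\qquad v(z)=\sum_{k\text{ even}}\frac{\gamma_kz}{z+\nu_k}, \tag{2.1}
$$

where $0\le k\le K-1$ and $\gamma_k,\nu_k>0$.

Let $N_k=M-I$ for even $k$ and $N_k=I$ for odd $k$. Define a positive semidefinite operator $\mathcal A$ on $\operatorname{row}(J)^{K+1}$ by the quadratic form

$$
(d,w_0,\dots,w_{K-1})\mapsto d^\top Ad+\sum_k\big\|\sqrt{\gamma_k}\,N_k^{1/2}d-\sqrt{\nu_k}\,w_k\big\|^2. \tag{2.2}
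$$

Eliminating the $w_k$ from $\mathcal A+zI$ leaves the Schur complement

$$
A+zI+\sum_k\frac{\gamma_kz}{z+\nu_k}N_k=A+u(z)I+v(z)(M-I). \tag{2.3}
$$

Hence, if $u(z_j)=v(z_j)=\beta_j$, then $d(\beta_j)$ is the first block of the solution of

$$
(\mathcal A+z_jI)\,\mathbf d=(g,0,\dots,0). \tag{2.4}
$$

The systems (2.4) share their Krylov subspaces.

Linearization by auxiliary variables is standard for problems that depend nonlinearly on a parameter [15, 16]. Here the original problem is linear, and we introduce the nonlinearity deliberately. The task is to make $u$ and $v$ agree at $K$ prescribed values while keeping all $\gamma_k$ positive and (2.4) well conditioned. Algorithm 1 gives such a choice.

> **Algorithm 1.** Outline of LIFTCG.
>
> **Inputs:** products with $J$ and $J^\top$; $H$ and $r$; shifts $\beta_1,\dots,\beta_K$; a number of steps $q$.
>
> 1. Set $\sigma=\sum_j\sqrt{\beta_j}$ and $\theta=\big(\sigma/(\sqrt h+2\sigma)\big)^{1/2}$.
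> 2. Find $\nu_0>0$ and $s_1,\dots,s_K\in(0,1)$ with
> $$\nu_0\,\frac{s_j^2(1-\theta s_j)}{1-s_j^2}=(1-\theta^2)\beta_j,\qquad \sum_j\operatorname{artanh}s_j=\operatorname{artanh}\theta. \tag{2.5}$$
> Set $z_j=\nu_0s_j^2/(1-s_j^2)$ and $\gamma_0=\theta\nu_0/\big((1-\theta^2)\sum_js_j\big)$.
> 3. Let $\varphi(\tau)=\sum_j\arctan(s_j/\tau)$. For $k=1,\dots,K-1$, solve $\varphi(\tau_k)=k\pi/2$ and set
> $$\nu_k=\frac{\nu_0\tau_k^2}{1+\tau_k^2},\qquad \gamma_k=\frac{\theta}{1-\theta^2}\cdot\frac{2\nu_k}{(1+\tau_k^2)|\varphi'(\tau_k)|}.$$
> 4. Run $q$ steps of multi-shift CG on (2.4), starting from zero.
>
> **Output:** the first blocks of the $K$ iterates.

Steps 1–3 involve only monotone scalar equations and use no work units. As an example of the matching,

$$
u(z)=z+\frac{25}{168}\cdot\frac{z}{z+1/7},\qquad v(z)=\frac74\cdot\frac z{z+1}
$$

both equal $7/36$ at $z=1/8$, and both equal $7/16$ at $z=1/3$. This pair results from steps 2–3 with $\theta=5/7$.

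The square roots in (2.2) are never formed. Represent $w_k$ by a vector $y_k$ with $w_k=\sqrt{\gamma_k/\nu_k}\,N_k^{1/2}y_k$. In this representation, $\mathcal A$ and the inner product are

$$
(d,(y_k)_k)\mapsto\Big(Ad+\sum_k\gamma_kN_k(d-y_k),\ \big(\nu_k(y_k-d)\big)_k\Big),\qquad d^\top d'+\sum_k\frac{\gamma_k}{\nu_k}y_k^\top N_ky_k'.
$$

We store $Jd$ and $Jy_k$ together with $d$ and $y_k$. Inner products and the form (2.2) then need no work units. The new first block is

$$
J^\top\Big[HJd+\sum_{k\text{ even}}\gamma_k(Jd-Jy_k)\Big]-\sum_k(-1)^k\gamma_k(d-y_k).
$$

This takes one work unit, and its image under $J$ takes another. The remaining blocks and their images are linear combinations of stored vectors. Including $g$ and $Jg$, a Krylov subspace of dimension $q$ and its projected matrix therefore cost $2q$ work units, whatever the value of $K$. Each step also uses $O(K)$ vector operations.

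## 3. Proof of Optimal Complexity

Let $\|e\|_B^2=e^\top Be$. We call $\hat d$ *$\varepsilon$-accurate* for $\beta$ if

$$
\|\hat d-d(\beta)\|_{A+\beta M}\le\varepsilon\|d(\beta)\|_{A+\beta M}.
$$

Equivalently, $\hat d$ attains at least the fraction $1-\varepsilon^2$ of the optimal decrease of the shifted quadratic model.

Let $S\subset(0,\infty)$ be a set of shifts with smallest element $\beta_0$. An algorithm receives $S,\kappa,\varepsilon,H,r$ and accesses $J$ only through work units. It may be adaptive and randomized, and its arithmetic is exact. It returns a rule $\beta\mapsto\hat d(\beta)$ that needs no further work units. With probability at least $1/2$, this rule must be $\varepsilon$-accurate for all $\beta\in S$. Let $W(S,\kappa,\varepsilon)$ be the least number of work units that suffices for every instance of (1.1), of any dimension, for which the nonzero singular values of $J$ lie in $[1,\kappa]$.

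We identify a shift $\beta\in S$ with

$$
\omega=\frac{2\beta}{1+2\beta}\in[\chi^{-2},1).
$$

Put $\varrho(\omega,\omega')=|\omega-\omega'|/(\omega+\omega')$. Define the separation of a finite set $T$ and the *effective number of shifts* in $S$ by

$$
\delta(T)=\min_{\omega\in T}\prod_{\omega'\in T\setminus\{\omega\}}\varrho(\omega,\omega'),\qquad K_\varepsilon(S)=\max\{|T|:T\subset S,\ \delta(T)\ge\varepsilon\}.
$$

The quantity $\delta(T)$ is Carleson's separation constant for the right half-plane. For a finite set $S$, we have $K_\varepsilon(S)=|S|$ once $\varepsilon$ is small enough.

Our main result is the following.

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that, for all $\kappa\ge2$, all $0<\varepsilon\le1/100$, and all $S$,*

$$
c\,\kappa\big(\chi+K_\varepsilon(S)\big)L\ \le\ W(S,\kappa,\varepsilon)\ \le\ C\,\kappa\big(\chi+K_\varepsilon(S)\big)L .
$$

*If $\kappa,\chi,L\to\infty$ and $K_\varepsilon(S)=o(\chi)$, then*

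$$
W(S,\kappa,\varepsilon)=(1+o(1))\,\kappa\chi L .
$$

*Both upper bounds are attained by deterministic algorithms.*

The proof uses six lemmas. The first two analyze Algorithm 1, the next two reduce $S$ to a finite set, and the last two give the lower bound.

**Lemma 3.2 (Matching Functions).** *For any $\beta_1,\dots,\beta_K>0$ and $\theta\in(0,1)$, steps 2–3 of Algorithm 1 are well defined. They give $\gamma_k>0$, $0<\nu_k\le\nu_0$, and $u(z_j)=v(z_j)=\beta_j$ for all $j$. Moreover,*

$$
z_j\ge(1-\theta^2)\beta_j,\qquad \nu_0\le\frac{\sigma^2}{\theta^2},\qquad \sum_{k\text{ even}}\gamma_k+\frac1{\theta^2}\sum_{k\text{ odd}}\gamma_k=\frac{\nu_0}{1-\theta^2}. \tag{3.1}
$$

*Proof.* The function $\frac{s^2}{1+s}\cdot\frac{1-\theta s}{1-s}$ increases from $0$ to $\infty$ on $(0,1)$. So the first equation in (2.5) defines $s_j$ as a continuous function of $\nu_0$ that decreases from $1$ to $0$. The second equation then determines $\nu_0$.

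Since $s_j\le\theta$, the first equation gives $\nu_0s_j^2\le\beta_j$. Subadditivity of $\tanh$ gives $\theta\le\sum_js_j\le\sigma/\sqrt{\nu_0}$, which is the bound on $\nu_0$.

Consider the odd rational function

$$
R(s)=\frac{\prod_j(s+s_j)-\prod_j(s-s_j)}{\prod_j(s+s_j)+\prod_j(s-s_j)}.
$$

It satisfies $R(s_j)=1$, and (2.5) gives $R(1)=\theta$. It is a reactance function in the sense of Foster [17]; we verify the properties we need directly. The two products have different moduli when $\operatorname{Re}s\ne0$, so all finite zeros and poles of $R$ lie on the imaginary axis. For $\tau>0$ we have $R(i\tau)=-i\tan\varphi(\tau)$.

The functions $F_1=sR(s)$ and $F_0=s/R(s)$ are rational in $\zeta=s^2$. At $\zeta=-\tau^2$,

$$
F_1=\tau\tan\varphi(\tau),\qquad F_0=-\tau\cot\varphi(\tau).
$$

The phase $\varphi$ decreases from $K\pi/2$ to $0$, with $\varphi'(\tau)=-\sum_js_j/(\tau^2+s_j^2)<0$, also in the limit $\tau\to0$. Thus both functions are finite at $\zeta=0$. Their finite poles are simple and lie at $\zeta=-\tau_k^2$, with $k$ odd for $F_1$ and $k$ even for $F_0$. The residue there is $2\tau_k^2/\varphi'(\tau_k)<0$. As $\zeta\to\infty$, $F_1$ is bounded and $F_0\sim\zeta/\sum_js_j$.

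Substitute $\zeta=z/(z+\nu_0)$. This sends $z=\infty$ to $1$, $z=-\nu_0$ to $\infty$, and $z=-\nu_k$ to $-\tau_k^2$ for $k\ge1$. The partial fraction expansions in $z$ are therefore

$$
F_1=\theta-\frac{1-\theta^2}{\theta}\sum_{k\text{ odd}}\frac{\gamma_k}{z+\nu_k},\qquad F_0=\frac1\theta-\frac{1-\theta^2}{\theta}\sum_{k\text{ even}}\frac{\gamma_k}{z+\nu_k},
$$

with the $\gamma_k$ of Algorithm 1. Comparison with (2.1) shows that

$$
u=\frac{z(1-\theta F_1)}{1-\theta^2},\qquad v=\frac{z(1-\theta F_0)}{1-\theta^2}.
$$

At $z=z_j$ we have $\zeta=s_j^2$ and $F_0=F_1=s_j$. Hence

$$
u(z_j)=v(z_j)=\frac{z_j(1-\theta s_j)}{1-\theta^2}=\beta_j,
$$

which also gives the bound on $z_j$. Finally, $F_0F_1=z/(z+\nu_0)$. Comparing the coefficients of $1/z$ at infinity gives the identity in (3.1). ∎

**Lemma 3.3 (Convergence of LIFTCG).** *The $j$th output of Algorithm 1 is $2\exp(-2q/\Lambda_j)$-accurate for $\beta_j$, where*

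$$
\Lambda_j=\kappa\,\frac{\sqrt h+3\sigma}{\sqrt{\beta_j}}.
$$

*In particular, $2+\max_j\Lambda_j\log(2/\eta)$ work units give accuracy $\eta\in(0,1)$ for all $K$ shifts.*

*Proof.* For a block row, $\|[F,D]\|^2\le\|F\|^2+\|D\|^2$. Applying this to the sum in (2.2) and using (3.1), we obtain

$$
\|\mathcal A\|\le h\kappa^2+(\kappa^2-1)\sum_{k\text{ even}}\gamma_k+\sum_{k\text{ odd}}\gamma_k+\nu_0\le\kappa^2\Big(h+\frac{\nu_0}{1-\theta^2}\Big).
$$

Let $\lambda=\theta^2/(1-\theta^2)=\sigma/(\sqrt h+\sigma)\le1$. By (3.1),

$$
\frac{\beta_j}{\kappa^2}\cdot\frac{\|\mathcal A\|}{z_j}\le h(1+\lambda)+\sigma^2\frac{(1+\lambda)^3}{\lambda}\le h(1+\lambda)+\sigma^2\Big(\frac1\lambda+7\Big)\le h+2\sqrt h\,\sigma+8\sigma^2 .
$$

Since $\beta_j/\kappa^2\le\sigma^2$, the condition number of $\mathcal A+z_jI$ is at most $1+\|\mathcal A\|/z_j\le\Lambda_j^2$. By the standard CG estimate [18], the relative energy error in (2.4) after $q$ steps is at most

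$$
2\Big(\frac{\Lambda_j-1}{\Lambda_j+1}\Big)^q\le2e^{-2q/\Lambda_j}.
$$

By (2.3) and Lemma 3.2, the Schur complement of $\mathcal A+z_jI$ is $A+\beta_jM$. So the energy norm of any lifted vector is at least the $(A+\beta_jM)$-norm of its first block. For the exact solution, both squared norms equal $g^\top d(\beta_j)$. The error bound thus passes to the first block. The cost of $2q$ work units was established in Section 2. ∎

**Lemma 3.4 (Effective Number of Shifts).** *Let $0<\varepsilon<1$.*

1. *For every integer $\ell\ge1$, $K_{\varepsilon^\ell}(S)\le\ell K_\varepsilon(S)$.*
2. *A set with $\delta(T)\ge\varepsilon$ has at most $1+L$ points in any interval $[\omega,2\omega]$. Hence $K_\varepsilon(S)\le(1+L)(1+2\log_2\chi)$.*
3. *For $S=[\beta_0,\infty)$, $K_\varepsilon(S)\ge(4/\pi^2)L\log\chi$.*

*Proof.* For part 1, sort a set $T$ and keep every $\ell$th point, starting with the first. The resulting set $T'$ has at least $|T|/\ell$ points. The quantity $\varrho(\omega_j,\omega_i)$ increases as $i$ moves away from $j$ in either direction. So the $\ell$th power of each retained factor is at least the product of the $\ell$ consecutive factors ending with it. All factors are at most one, and hence $\delta(T')^\ell\ge\delta(T)$.

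Part 2 holds because $\varrho\le1/3$ on $[\omega,2\omega]$.

For part 3, let $T$ consist of the points $\chi^{-2}e^{j\Delta}<1$ with $j\ge0$. There are at least $2\log\chi/\Delta$ of them, and

$$
-\log\delta(T)\le2\sum_{k\ge1}\log\coth\frac{k\Delta}2\le\frac2\Delta\int_0^\infty\log\coth\frac s2\,ds=\frac{\pi^2}{2\Delta}.
$$

Take $\Delta=\pi^2/(2L)$. ∎

From now on we use the rescaled system

$$
P(\omega)=2(1-\omega)A+\omega M=\frac{A+\beta M}{\beta+1/2},\qquad \bar d(\omega)=P(\omega)^{-1}g .
$$

Rescaling does not affect relative accuracy. The next lemma applies classical rational interpolation at Fekete-type points [19].

**Lemma 3.5 (Interpolation Along the Arc).** *There are a set $T=\{\omega_1,\dots,\omega_K\}\subset S$ with $\delta(T)\ge\varepsilon/8$ and scalar functions $\lambda_j$, depending only on $S$ and $\varepsilon$, with the following property. If $\hat d_j$ approximates $\bar d(\omega_j)$ with accuracy $\eta_j$, then for every $\omega\in S$, the vector $\sum_j\lambda_j(\omega)\hat d_j$ approximates $\bar d(\omega)$ with accuracy $\varepsilon/2+4\sum_j\eta_j$.*

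*Proof.* The function $(4/\varepsilon)^{|T|}\prod_{i<j}\varrho(\omega_i,\omega_j)$ is bounded on the finite subsets of $S$, because $\varrho$ is bounded away from one on $S$. Choose $T$ at which it is at least half its supremum. Let

$$
B(\omega)=\prod_j\frac{\omega-\omega_j}{\omega+\omega_j},
$$

and let $B_j$ be this product without its $j$th factor. Adding, deleting, and exchanging one point show, respectively, that for $\omega\in S$,

$$
|B(\omega)|\le\varepsilon/2,\qquad |B_j(\omega_j)|\ge\varepsilon/8,\qquad |B_j(\omega)|\le2|B_j(\omega_j)|.
$$

Define

$$
\lambda_j(\omega)=\frac{2\omega_j}{\omega+\omega_j}\cdot\frac{B_j(\omega)}{B_j(\omega_j)}.
$$

For $\phi(\omega)=1/(\omega+a)$ with $a\ge0$, the partial fraction expansion of $\phi/B$ gives

$$
\phi(\omega)-\sum_j\lambda_j(\omega)\phi(\omega_j)=B(a)B(\omega)\phi(\omega).
$$

Here $|B(a)|\le1$. Multiplying by $a$ and letting $a\to\infty$ covers constant $\phi$ as well. Since $0\preceq2A\preceq M$, each coordinate of $\bar d(\omega)$ in a basis diagonalizing both forms is a multiple of such a function. Exact data therefore give relative error at most $\varepsilon/2$.

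The operator $P(\omega)$ increases with $\omega$, and $P(\omega)/\omega$ decreases. Thus $P(\omega)\preceq m_jP(\omega_j)$ with $m_j=\max(1,\omega/\omega_j)$, and

$$
\|\hat d_j-\bar d(\omega_j)\|_{P(\omega)}^2\le m_j\eta_j^2\,g^\top P(\omega_j)^{-1}g\le m_j^2\eta_j^2\,\|\bar d(\omega)\|_{P(\omega)}^2 .
$$

The bound $m_j|\lambda_j(\omega)|\le4$ completes the proof. ∎

For the lower bound we hide a random matrix in $J$, following the general approach of [12]. With one right-hand side, the next lemma is a variant of the randomized lower bounds in [13, 14]. We need several right-hand sides and explicit constants, so we include a proof.

**Lemma 3.6 (Gaussian Systems).** *Fix $t\in(0,1)$ and integers $K\ge1$ and $q\ge0$. Set $\mu=(1-t)^2/t$ and $\alpha=t/(1-t)$. Let $G\in\mathbb R^{n\times n}$ have independent $\mathcal N(0,1/n)$ entries, let $Y=G^\top G+\mu I$, and let $E$ consist of the first $K$ columns of $I$. As $n\to\infty$, we have $\|G\|\to2$ and $E^\top Y^{-1}E\to\alpha I$ in probability.*

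*Suppose that a randomized algorithm uses $q$ products with $G$ or $G^\top$ and returns $X\in\mathbb R^{n\times K}$. Then, for each $\eta>0$, with probability tending to one,*

$$
\|Y^{1/2}(X-Y^{-1}E)\|^2\ge\alpha\,t^{2+q/K}-\eta. \tag{3.2}
$$

*Proof.* The limits $\|G\|\to2$ and $\frac1n\operatorname{tr}Y^{-1}\to\frac12(\sqrt{1+4/\mu}-1)=\alpha$ are classical; the second follows from the Marchenko–Pastur law [20]. The law of $Y$ is orthogonally invariant and $\|Y^{-1}\|\le1/\mu$. Hence $E^\top Y^{-1}E\to\alpha I$.

*Step 1: reduction to orthonormal vectors.* Regard the domain and codomain of $G$ as orthogonal spaces $\mathcal X$ and $\mathcal Y$. Let $\mathcal G$ be the symmetric operator on $\mathcal X\oplus\mathcal Y$ that acts as $G$ on $\mathcal X$ and as $G^\top$ on $\mathcal Y$.

Append the columns of $X$ to the queries, so that there are $Q=q+K$ queries. By Gram–Schmidt, we may assume that the queries $a_1,\dots,a_Q$ are orthonormal and that each lies in $\mathcal X$ or $\mathcal Y$. A redundant query is replaced by an arbitrary new one.

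Let $b_k$ be the component of $\mathcal Ga_k$ orthogonal to $a_1,\dots,a_k$, and put $U=\sum_kb_ka_k^\top$. By symmetry of $\mathcal G$,

$$
\mathcal Ga_k=b_k+\sum_{j<k}(b_j^\top a_k)a_j=(U+U^\top)a_k.
$$

Condition on the algorithm's randomness and the earlier answers. The compression of $G$ to the orthogonal complements of the earlier queries still has independent $\mathcal N(0,1/n)$ entries. Thus $b_k$ is conditionally $\mathcal N(0,I/n)$ on a subspace of dimension between $n-Q$ and $n$. It follows that the Gram matrix of $(E,b_1,\dots,b_Q)$ tends to the identity in probability.

Suppose that (3.2) fails with probability bounded away from zero along a subsequence. We can then select failing outcomes along which this Gram matrix and $E^\top Y^{-1}E$ converge to their limits. In these outcomes $X$ is bounded. Pass to a further subsequence on which the type of each query is fixed and the Gram matrix of $(E,X,(a_k),(b_k))$ converges.

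The limit is realized by vectors in a finite-dimensional orthogonal sum $\mathcal X\oplus\mathcal Y$, for which we keep the same names. They have the following properties:

- The $a_k$ are orthonormal, and so are the columns of $(E,b_1,\dots,b_Q)$.
- The vectors $a_k$ and $b_k$ lie in opposite summands, and $b_k\perp a_j$ for $j\le k$.
- The columns of $E$ and $X$ lie in $\mathcal X$, and $\Pi X=X$, where $\Pi=U^\top U=\sum_ka_ka_k^\top$.

The matrix $(X-Y^{-1}E)^\top Y(X-Y^{-1}E)$ converges to a matrix $\mathcal E$. For $c\in\mathbb R^K$, $e=Ec$, and $x=Xc$, it satisfies

$$
c^\top\mathcal Ec=\alpha\|c\|^2-2e^\top x+\|(U+U^\top)x\|^2+\mu\|x\|^2 . \tag{3.3}
$$

We will reach a contradiction by showing that $\|\mathcal E\|\ge\alpha t^{2+q/K}$.

*Step 2: a lower bound on the error.* Let $\epsilon_k=1$ if $a_k\in\mathcal X$, and $\epsilon_k=-1$ otherwise. The operator $\sum_k\epsilon_kb_ka_k^\top$ is nilpotent, so the equation

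$$
\psi=e+\sqrt t\sum_k\epsilon_kb_k\,a_k^\top\psi
$$

has a unique solution, which is linear in $c$. Its components satisfy

$$
\psi_{\mathcal Y}=\sqrt t\,U\psi_{\mathcal X},\qquad \psi_{\mathcal X}=e-\sqrt t\,U\psi_{\mathcal Y}.
$$

Put $\xi=\Pi\psi_{\mathcal X}$, $y=\sqrt t\,\psi_{\mathcal Y}$, and $\zeta=(I-\Pi)\psi$. Then $\|y\|=t\|\xi\|$ and

$$
\Pi e=\Pi(U+U^\top)y+(1-t)\xi.
$$

Substituting this in (3.3) and completing two squares gives

$$
c^\top\mathcal Ec\ge\alpha\|c\|^2-\|y\|^2-\frac{(1-t)^2}\mu\|\xi\|^2=\alpha\big(\|c\|^2-(1-t^2)\|\xi\|^2\big).
$$

Because $e$ is orthogonal to the range of $U$,

$$
\|\xi\|^2+\|\zeta_{\mathcal X}\|^2=\|\psi_{\mathcal X}\|^2=\|c\|^2+t\|\Pi\psi_{\mathcal Y}\|^2=\|c\|^2+t^2\|\xi\|^2-t\|\zeta_{\mathcal Y}\|^2 .
$$

Together these yield $c^\top\mathcal Ec\ge\alpha t\|\zeta\|^2$.

*Step 3: a determinant bound.* Define matrices $Z_0,\dots,Z_Q$ by

$$
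Z_kc=e-\sum_{j\le k}(a_j^\top\psi)(a_j-\epsilon_j\sqrt t\,b_j).
$$

Then $Z_0=E$, $Z_Qc=\zeta$, and $a_k^\top Z_{k-1}c=a_k^\top\psi$. Hence

$$
Z_k=(I-a_ka_k^\top)Z_{k-1}+\epsilon_k\sqrt t\,b_ka_k^\top Z_{k-1}.
$$

The vector $b_k$ is orthogonal to the range of the first term, so

$$
Z_k^\top Z_k=Z_{k-1}^\top\big(I-(1-t)a_ka_k^\top\big)Z_{k-1}.
$$

By the matrix determinant lemma, $\det(Z_k^\top Z_k)\ge t\det(Z_{k-1}^\top Z_{k-1})$. Therefore $\|Z_Q\|^2\ge t^{Q/K}$, and Step 2 gives $\|\mathcal E\|\ge\alpha t^{1+Q/K}=\alpha t^{2+q/K}$. ∎

**Lemma 3.7 (Hard Instances).** *Let $\kappa\ge2$, and let $T\subset S$ have $K\ge1$ elements. Then*

$$
W(S,\kappa,\varepsilon)\ge\sqrt{\kappa^2-1}\,\chi L-2, \tag{3.4}
$$

$$
W(S,\kappa,\varepsilon)\ge K\Big[(\kappa-1)\log\frac{\delta(T)^2}{2K^2\chi^2\varepsilon}-2\Big]. \tag{3.5}
$$

*Proof.* We first show that any two matrices $J_0,J_1$ with $n$ columns, together with a vector $\tilde r$, yield an instance of (1.1). Pad the matrices with zero rows to equal height. Let $e_\pm=(1,\pm1)^\top/\sqrt2$, take $x=0$, $b^{(k)}=0$, and $w^{(k)}=1$, and set

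$$
J^{(k)}=e_+\operatorname{row}_k(J_0)+e_-\operatorname{row}_k(J_1),\qquad c^{(k)}=\tfrac12\mathbf 1+\tilde r_ke_- .
$$

Every block of $H$ equals $\frac12e_-e_-^\top$, and so

$$
2A=J_1^\top J_1,\qquad M=J_0^\top J_0+J_1^\top J_1,\qquad g=J_1^\top\tilde r.
$$

Scaling $\tilde r$ does not affect relative accuracy. We may therefore assume that the $c^{(k)}$ are probability vectors, so that the instance is a two-class logistic model.

In both constructions below, one work unit can be simulated by one product with $G$ or $G^\top$, and $H$ and $r$ do not depend on $G$. Let $q=W(S,\kappa,\varepsilon)$. We use the notation of Lemma 3.6, and note that

$$
\log(1/t)\le t^{-1/2}-t^{1/2}=\sqrt\mu .
$$

To prove (3.4), choose $a,\varsigma>0$ with $a^2(4+\varsigma^2)<\kappa^2-1$, and take

$$
J_0=I,\qquad J_1=a\begin{bmatrix}G\\ \varsigma e_1^\top\end{bmatrix},\qquad \mu=(a\chi)^{-2}.
$$

With probability tending to one, $I\preceq M\preceq\kappa^2I$. Support $\tilde r$ on the last row of $J_1$. Up to known scalar factors, the system at $\beta_0$ is

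$$
(Y+\varsigma^2e_1e_1^\top)d=e_1 .
$$

Its solution is $Y^{-1}e_1/(1+\varsigma^2e_1^\top Y^{-1}e_1)$. An $\varepsilon$-accurate output, multiplied by $1+\varsigma^2\alpha$, therefore approximates $Y^{-1}e_1$ with squared $Y$-norm error at most $\varepsilon^2\alpha(1+\varsigma^2\alpha)+o(1)$. This happens with probability at least $1/2-o(1)$. Lemma 3.6 with one right-hand side gives

$$
t^{2+q}\le\varepsilon^2(1+\varsigma^2\alpha).
$$

Letting $\varsigma\to0$ yields $q\ge2a\chi L-2$. Now let $2a\to\sqrt{\kappa^2-1}$.

To prove (3.5), write $T=\{\omega_1,\dots,\omega_K\}$ and $D=\operatorname{diag}(\omega_i/\alpha)$, and take

$$
\mu=\frac4{(\kappa-1)^2},\qquad J_0=\begin{bmatrix}G/\sqrt\mu\\ I\end{bmatrix},\qquad J_1=\frac{D^{1/2}E^\top}{\sqrt\mu}.
$$

Here $(1+t)/(1-t)=\sqrt{1+4/\mu}\le\kappa$, so $1/(\alpha\mu)=1/(1-t)\le(\kappa+1)/2$. Thus $M\succeq I$ and, with probability tending to one,

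$$
\|M\|\le1+(\kappa-1)^2+\frac{\kappa+1}2+o(1)<\kappa^2 .
$$

Choose $\tilde r$ so that $g$ is a multiple of $E\mathbf 1$. Up to known scalar factors, the systems and their solutions are

$$
(\omega_jY+EDE^\top)d_j=E\mathbf 1,\qquad d_j=Y^{-1}E\big(\omega_jI+DE^\top Y^{-1}E\big)^{-1}\mathbf 1 .
$$

Consequently,

$$
[d_1,\dots,d_K]=Y^{-1}E\,(\Xi+o(1)),\qquad \Xi_{ij}=\frac1{\omega_i+\omega_j}.
$$

The Cauchy matrix $\Xi$ is positive definite. Cauchy's determinant formula gives

$$
\|\Xi^{-1}\|\le\operatorname{tr}\Xi^{-1}=\sum_j2\omega_j\prod_{i\ne j}\varrho(\omega_i,\omega_j)^{-2}\le\frac{2K}{\delta(T)^2}.
$$

The $j$th system matrix is at least $\omega_jY\succeq\chi^{-2}Y$. So $\varepsilon$-accurate outputs satisfy

$$
\|\hat d_j-d_j\|_Y^2\le\varepsilon^2\chi^4\,\mathbf 1^\top E^\top Y^{-1}E\mathbf 1=\varepsilon^2\chi^4K\alpha+o(1).
$$

For $X=[\hat d_1,\dots,\hat d_K]\,\Xi^{-1}$, we obtain

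$$
\|Y^{1/2}(X-Y^{-1}E)\|\le\sqrt\alpha\,\frac{2K^2\chi^2\varepsilon}{\delta(T)^2}+o(1)
$$

with probability at least $1/2-o(1)$. Lemma 3.6 gives $t^{1+q/(2K)}\le2K^2\chi^2\varepsilon/\delta(T)^2$. Since $\log(1/t)\le2/(\kappa-1)$, this proves (3.5). ∎

We can now combine the lemmas.

*Proof of Theorem 3.1.* Write $K_\varepsilon=K_\varepsilon(S)$ and $W=W(S,\kappa,\varepsilon)$.

*Upper bound.* Take $T$ from Lemma 3.5. Since $\delta(T)\ge\varepsilon^2$, Lemma 3.4 gives $|T|\le2K_\varepsilon$. Fix $\rho\ge2$, and let $C_\rho$ denote constants depending only on $\rho$. Divide $T$ into the groups

$$
T_\ell=T\cap\big[\chi^{-2}\rho^{2\ell},\ \chi^{-2}\rho^{2\ell+2}\big),\qquad 0\le\ell\le\log_2\chi .
$$

By Lemma 3.4, $|T_\ell|\le C_\rho L$. Solve the systems in each nonempty group to accuracy $\eta_\ell=2^{-\ell-4}\varepsilon/|T_\ell|$. Lemma 3.5 then gives accuracy $\varepsilon$ on all of $S$. Moreover,

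$$
\log(2/\eta_\ell)\le L'+\ell,\qquad\text{where } L'=L+\log L+C_\rho .
$$

If every point of $T_\ell$ has $\omega\le1/2$, the corresponding values of $\beta$ differ by a factor of at most $2\rho^2$. We use Algorithm 1, for which

$$
\Lambda_j\le\kappa\big(\chi\rho^{-\ell}+3\sqrt2\,\rho|T_\ell|\big).
$$

Otherwise, every point of $T_\ell$ has $\omega>1/(2\rho^2)$. Each system then has condition number at most $\kappa^2/\omega\le2\rho^2\kappa^2$, and we solve it separately by CG. In either case the group costs at most

$$
\kappa\big(\chi\rho^{-\ell}+5\rho|T_\ell|\big)(L'+\ell)
$$

work units. Summing over $\ell$ gives

$$
W\le\kappa\chi\Big(\frac{\rho}{\rho-1}L'+2\Big)+C_\rho\,\kappa L\big(K_\varepsilon+\log^2(2\chi)\big). \tag{3.6}
$$

Taking $\rho=2$ proves the general upper bound.

*Lower bound.* Since $\kappa\ge2$ and $L\ge\log100$, (3.4) gives

$$
W\ge\kappa\chi L/2. \tag{3.7}
$$

By Lemma 3.4, there is a set $T\subset S$ with $\delta(T)\ge\varepsilon^{1/4}$ and $K=|T|\ge K_\varepsilon/4$. If $K\le\chi$, then (3.7) suffices.

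If $K>\chi$, Lemma 3.4 and the inequality $1+2\log_2\chi\le3\sqrt\chi$ give $K\le3(1+L)\sqrt K$. Thus $\chi<K\le9(1+L)^2$. There is therefore an absolute constant $L_0\ge16$ such that $\log(2K^2\chi^2)\le L/4$ whenever $L\ge L_0$. In that case (3.5) gives

$$
W\ge K(\kappa L/8-2)\ge\kappa KL/16,
$$

which together with (3.7) proves the bound. If $L<L_0$, then $K$ is bounded by an absolute constant, and (3.7) again suffices.

*Leading constant.* Under the stated limits, (3.6) gives $\limsup W/(\kappa\chi L)\le\rho/(\rho-1)$ for every $\rho\ge2$. Inequality (3.4) gives $\liminf W/(\kappa\chi L)\ge1$. ∎

## 4. Cost Comparisons

The comparisons in this section concern worst-case numbers of work units. We report no numerical experiments.

### 4.1. Benchmark Methods

*Separate CG*, as used in [1], has a bound of about $\kappa\omega^{-1/2}L$ for each shift.

*Nested CG* applies a multi-shift method to $M^{-1}A+\beta I$. It has order $\chi L$ outer steps, each containing an inner solve of cost about $\kappa L$.

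*CG with interpolation* solves separately at order $L$ nodes in each interval $[\omega,2\omega]$. The sum of the resulting bounds has order $\kappa\chi L^2$.

### 4.2. Example 1: Backtracking

The line search in [1] tries shifts from $S=\{2^j\beta_0:j\ge0\}$. At most $2+2\log_2\chi$ of these lie below one.

Suppose that $T\subset S$ contains $k$ shifts with $\beta\ge1$. The $i$th smallest of them has $1-\omega\le2^{-i}$, so its $\varrho$-distance from the largest is at most $2^{-i}$. Hence $\delta(T)\le2^{-k(k-1)/2}$, and

$$
K_\varepsilon(S)=O\big(\log(2\chi)+\sqrt L\big).
$$

By Theorem 3.1, all trial directions together cost $(1+o(1))\kappa\chi L$ when $\kappa,\chi,L\to\infty$ and $L=o(\chi^2)$. For a fixed number of trials, the leading constant for separate CG is a partial sum of $\sum_{j\ge0}2^{-j/2}=2+\sqrt2$. On this coarse grid the gain is thus a constant factor.

### 4.3. Example 2: The Whole Arc

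For $S=[\beta_0,\infty)$ and $\chi\ge2$, Lemma 3.4 gives $K_\varepsilon(S)=\Theta(L\log\chi)$. The resulting costs are as follows.

| Method | Order of work units |
|---|---|
| Nested CG | $\kappa\chi L^2$ |
| CG with interpolation | $\kappa\chi L^2$ |
| LIFTCG with interpolation | $\kappa\chi L+\kappa L^2\log\chi$ |
| Lower bound for all randomized algorithms | $\kappa\chi L+\kappa L^2\log\chi$ |

The improvement has order $\min(L,\chi/\log\chi)$.

The image $J\hat d(\beta)$ is a linear combination of stored vectors. Once $Jx$ is known, $f(x+\hat d(\beta))$ can therefore be evaluated for every $\beta\ge\beta_0$ without further work units. In particular, a full line search over the approximate arc adds no products with the model.

The term $\kappa L^2\log\chi$ is a real cost of the row-space shift. For fixed $\kappa$ and $\beta_0$, the arc $(A+\beta I)^{-1}g$ needs only $O(L)$ work units, whereas the arc (1.2) needs $\Theta(L^2)$.

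## 5. Conclusion

The Newton equations of LSEMINK for different shifts can share one Krylov subspace after an explicit symmetric lifting. The resulting cost, $\Theta(\kappa(\chi+K_\varepsilon)L)$, is optimal for every set of shifts. Lemma 3.3 uses only spectral bounds on $A$ and $M$. It therefore also applies to other definite pencils, such as a stiffness matrix shifted by a mass matrix.

The analysis assumes exact arithmetic, and the method needs a lower bound on the smallest nonzero singular value of $J$. We have not studied its behavior in floating-point arithmetic. The sharp leading constant when $K_\varepsilon$ is comparable to or larger than $\chi$ remains open.
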